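# A Sharp Bound on the Information That a Pattern Carries to the Root of a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state is broadcast from the root of a $d$-ary tree through noisy channels and is read at the leaves. We ask how much noise makes every possible reading uninformative about the root of a deep tree. Manuel gave a sufficient condition in terms of the $L_2(\pi)$ contraction constant $C$ of the channel and its smallest equilibrium frequency $1/q$. It requires $C$ to be at most of order $1/(dq)$.

Here we find the best possible condition. For every $d\ge3$ and every equilibrium distribution, it is that $C$ lie below the threshold of the ferromagnetic Potts model with $q$ states, which has order $q^{-(d-1)/d}$ for fixed $d$. The channel may be non-reversible and may have zero entries. The same statement is false for $d=2$.

When the channel may change from edge to edge, we determine the optimal condition in terms of $d$ and $q$ for every $d\geq2$. The main tool is a sharp inequality between the norm of the memory vector at a node and the norms at its children.

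## 1. Introduction

Fix an alphabet $\mathbb A=\{0,\dots,K\}$ with $K\ge1$. Take a tree in which each node has at most $d\ge2$ children and each leaf lies $g$ edges below the root $R$. The root draws a state from a prior $\mu>0$. Each node then passes its state to each child, independently, through an irreducible and aperiodic Markov matrix $P=(p_{ij})$ with equilibrium distribution $\pi$. The list $\partial$ of states at the leaves is the *pattern*.

Following Manuel [13], we call the reconstruction problem *unsolvable* if the posterior at the root tends to the prior as $g\to\infty$, whichever pattern is observed. Put
$$q:=\frac1{\min_i\pi_i}\ge2,$$
which need not be an integer. Suppose that $P$ contracts the $L_2(\pi)$-norm of centred vectors by a factor $C$. For reversible $P$ one may take $C=|\theta_1|$, the largest modulus of a non-trivial eigenvalue. The main theorem of [13] (Theorem 8.1 there) gives unsolvability when
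$$Cd<\min\Big\{\frac13,\ \frac1{\sqrt{q(q-1)}}\Big\}. \tag{1}$$

We replace (1) by the optimal condition. Define $\Lambda_d$, $\Phi_d$ and $\Gamma_d$, all functions of $q$, by
$$\frac1{\Lambda_d}:=1+\max_{y\ge1}\frac{q\,(y+y^2+\dots+y^{d-1})}{y^d+q-1},\qquad \Phi_d:=\frac1{\sqrt{(d-1)q+1}},\qquad \Gamma_d:=\min\{\Lambda_d,\Phi_d\}. \tag{2}$$
In Theorem 8.1 we prove that, for $d\ge3$, the problem is unsolvable whenever
$$C<\Lambda_d .$$
There is no $\pi$ for which this bound can be raised, because the channel $CI+(1-C)\mathbf 1\pi^T$ is solvable for $C>\Lambda_d$. So, among all channels with a given equilibrium distribution, this one becomes solvable first.

Theorem 8.1 also allows every edge its own channel, provided that all channels have equilibrium $\pi$. The problem is then unsolvable for $C<\Gamma_d$, and this is the optimal condition in terms of $d$ and $q$ for every $d\ge2$. The two constants in $\Gamma_d$ describe two ways in which a pattern can stay informative. The constant $\Lambda_d$ arises when all children favour the rarest state. The constant $\Phi_d$ arises when each child rules out a different group of states. For $d\ge4$ we always have $\Gamma_d=\Lambda_d$.

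Our bounds exceed (1) for all $d$ and $q$, by a factor of order $q^{1/d}$ when $d$ is fixed. The table gives the rounded bounds on $C$ for a single channel with uniform equilibrium on 4 or 20 states.

| | $q=4$, from (1) | $q=4$, here | $q=20$, from (1) | $q=20$, here |
|---|---|---|---|---|
| $d=2$ | 0.144 | 0.447 | 0.026 | 0.218 |
| $d=3$ | 0.096 | 0.298 | 0.017 | 0.161 |
| $d=4$ | 0.072 | 0.219 | 0.013 | 0.106 |

One case is left open. For a binary tree with a single channel, we determine the optimal bound in general only up to a factor of 2, and we show that it is not always $\Lambda_2$.

Section 3 fixes the notation, and Section 4 collects inequalities for the constants and for moments. In Section 5 we rewrite a product of likelihood vectors as a measure on the line. Section 6 contains the core results, Theorems 6.2 and 6.4, which bound the information at a node by that at its children. We define unsolvability in Section 7 and prove the main theorem in Section 8. The examples of Section 9 show that it is sharp.

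## 2. Comparison with earlier results

The closest work is [13], from which we take the problem, the memory vector and the plan of iterating a children-to-parent inequality. The inequality in [13] expands a product around the constant vector, so it needs small inputs. Our Theorem 6.2 holds for all inputs and has the best constant.

In statistical mechanics, patternwise unsolvability is the decay of worst-case boundary influence, which underlies uniqueness of the Gibbs measure. The constant $\Lambda_d$ is not new. It is the uniqueness threshold of the ferromagnetic Potts model, written as an eigenvalue, and for real $q$ it appears in Häggström's study of the random-cluster model [11]. The channel $CI+(1-C)\mathbf 1\pi^T$ is the substitution model of Felsenstein [7]. What we add is that this threshold is valid for every channel. The threshold of the antiferromagnetic Potts model was recently determined by Wu, Xu and Yang [16], after partial results such as [1]. Those proofs concern one symmetric family of channels.

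The classical criteria for a general channel are Dobrushin's condition [6] and Birkhoff's contraction of the projective metric [3]. The latter gives unsolvability for a positive matrix if $d\tanh(\Delta/4)<1$, where $\Delta=\max\log(p_{ik}p_{jl}/p_{il}p_{jk})$. These criteria use the entries of $P$, so for an individual channel they may be stronger or weaker than ours. Applied to the Potts channel, Birkhoff's criterion requires $C<2/((d-1)q+2)$, which again has order $1/(dq)$. Chen and Liu [5] give a spectral condition for rapid mixing of general spin systems of large degree. It must hold under all pinnings, whereas ours involves only $P$ and $\pi$.

Unsolvability *in expectation* is a weaker property, studied for instance in [4, 8, 10, 14]. Our conditions imply it, but we make no claim to improve the bounds known for it.

Our proofs use some known tools. Lemma 4.2 is a classical moment comparison, proved by the quadratic majorant method [2, 12]. Lemma 4.4 follows from an inequality of Rodin [15]. We include both proofs. The pairing of a likelihood vector with its $d$-th root in Lemma 4.3 is a power analogue of the symmetrized entropy used by Formentin and Külske [8].

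## 3. Likelihoods and memory vectors

We regard vectors indexed by $\mathbb A$ as random variables under $\pi$. Thus $\mathbb E[x]=\sum_i\pi_ix_i$, $\langle x,y\rangle_\pi=\mathbb E[xy]$ and $\|x\|_\pi^2=\mathbb E[x^2]$. Products and powers of vectors are entrywise, $\mathbf 1$ is the all-ones vector, and $e_i$ is the $i$-th canonical vector.

A vector $\tilde\alpha\ge0$ is *normalized* if $\mathbb E[\tilde\alpha]=1$. Its *memory vector* is $\tilde\alpha-\mathbf 1$. The entries of a normalized vector are at most $q$, so
$$\|\tilde\alpha-\mathbf 1\|_\pi^2=\|\tilde\alpha\|_\pi^2-1\le q-1. \tag{3}$$

The likelihood vector of a pattern is $\rho_\partial=(\Pr(\partial\mid R=i))_i$. We consider only patterns that can occur, meaning $\rho_\partial\ne0$, and we put $\tilde\rho=\rho_\partial/\mathbb E[\rho_\partial]$.

Let the children of $R$ be reached through channels $P_1,\dots,P_d$, all with equilibrium $\pi$. Let $\tilde\alpha_c$ be the normalized likelihood vector at child $c$, given the leaves below it. Then $\tilde\beta_c:=P_c\tilde\alpha_c$ is also normalized, and the pruning recursion [7] reads
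$$\tilde\rho=\frac{\tilde\beta_1\cdots\tilde\beta_d}{\mathbb E[\tilde\beta_1\cdots\tilde\beta_d]}. \tag{4}$$
A node with fewer than $d$ children is covered by taking $\tilde\alpha_c=\mathbf 1$ for the missing ones.

The *contraction constant* of a channel is
$$C(P):=\max\{\|Px\|_\pi:\ \mathbb E[x]=0,\ \|x\|_\pi=1\}.$$
Every centred vector is a multiple of a memory vector. Hence $C(P)$ is the least $C$ such that $\|P\tilde\alpha-\mathbf 1\|_\pi\le C\|\tilde\alpha-\mathbf 1\|_\pi$ for all normalized $\tilde\alpha$, which is the hypothesis used in [13].

## 4. Inequalities for the norm

### 4.1. Spikes and the constant $\Lambda_d$

Label the states so that $\pi_0=1/q$, and put $h:=qe_0-\mathbf 1$. Then $\mathbb E[h]=0$ and $\mathbb E[h^2]=q-1$. For $0\le t\le1$, we call the normalized vector $\mathbf 1+th$ a *spike*. For $t<1$ its two values $1+(q-1)t$ and $1-t$ have ratio $y$ exactly when
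$$t=s(y):=\frac{y-1}{y+q-1}.$$
So the normalized $d$-th power of $\mathbf 1+s(y)h$ is $\mathbf 1+s(y^d)h$.

Let $H(y)$ be the fraction maximized in (2). Direct computation gives $s(y^d)/s(y)=1+H(y)$ for $y>1$, and therefore
$$\frac1{\Lambda_d}=\sup_{y>1}\frac{s(y^d)}{s(y)}. \tag{5}$$
If $q>2$ the supremum is attained, because $H'(1)/H(1)=d/2-d/q>0$ and $H(y)\to0$ as $y\to\infty$.

**Lemma 4.1.** *The following holds.*

*a) We have $2/(dq)\le\Gamma_d\le\Lambda_d\le1/d$. For fixed $d$ and $q\to\infty$, we have $\Lambda_d\sim d\,((d-1)q)^{-(d-1)/d}$.*

*b) If $d\ge4$, or if $d=3$ and $q\notin(9,81)$, then $\Lambda_d\le\Phi_d$.*

*c) For every $q\geq2$, we have $\Lambda_3^2\le9/(16q+18)$.*

*Proof.* a) The upper bound follows from $H(1)=d-1$. Since $y^k+y^{d-k}\le y^d+q-1$ for $0<k<d$, we have $H\le q(d-1)/2$, and so $1/\Lambda_d\le dq/2$. Also $d^2q^2\ge2d^2q\ge4(d-1)q+4$, so $1/\Phi_d\le dq/2$.

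The term of $H$ containing $y^k$ is $O(q^{k/d})$ uniformly in $y$. The term with $k=d-1$ is maximal at $y^d=(d-1)(q-1)$. This gives the asymptotic formula.

b) Let $d\ge4$. Choose $y=1+x$ with $y^d=q+1$, and put $S=q/x$. Then $s(y^d)=1/2$ and $1/s(y)=1+S$. Moreover
$$S\ge d+\binom d2x+\binom d3x^2\ge(d-1)(1+x)^2\ge4(d-1)x.$$
By (5),
$$\Lambda_d^{-2}\ge(1+S)^2/4\ge S^2/4+1\ge(d-1)q+1.$$

Now let $d=3$. The choice $y=2$ gives $1/\Lambda_3\ge7(q+1)/(q+7)$, and
$$49(q+1)^2-(2q+1)(q+7)^2=2q\,(10q-q^2-7)>0\qquad(2\le q\le9).$$

For the remaining claims we parametrize $q$. The derivative $H'(y)$ has the sign of $(q-1)(2y+1)-y^3(y+2)$. The function $y^3(y+2)/(2y+1)$ increases from $1$ to $\infty$ on $[1,\infty)$. Hence the maximizer $y\ge1$ satisfies
$$q=1+\frac{y^3(y+2)}{2y+1},\qquad \frac1{\Lambda_3}=\frac{(y^2+y+1)^2}{3y^2}. \tag{6}$$
Expanding, we find
$$9y^4(2y+1)\big(\Lambda_3^{-2}-2q-1\big)=y^6(2y^3-9y^2-12y+42)+24y^4+36y^3+18y^2+6y+1.$$
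If $q\ge81$, then $y>5$. The cubic in parentheses equals $7$ at $y=5$ and increases from there. This proves b).

c) In the same way,
$$y^4(2y+1)\big(9\Lambda_3^{-2}-16q-18\big)=y^6\big[(y-3)^2(2y+5)+4y-6\big]+y^4(3y^2-14y+17)+36y^3+18y^2+6y+1.$$
The square bracket is positive for $y\ge1$, as one sees separately for $y\le3/2$ and for $y\ge3/2$. The quadratic has negative discriminant. ∎

### 4.2. A two-point comparison

All random variables below take finitely many values.

**Lemma 4.2.** *Let $n>1$ and $t>0$ be real. Let $X$ have mean $0$ and variance $(n-1)t^2$, and suppose that it takes its largest value with probability at least $1/n$. Then $X\le(n-1)t$.*

*Moreover, let $\varphi$ be continuous on an interval that contains the values of $X$ and has $-t$ and $(n-1)t$ in its interior. If $\varphi'''\ge0$ in the interior, then*
$$\mathbb E[\varphi(X)]\le\frac1n\,\varphi((n-1)t)+\frac{n-1}n\,\varphi(-t).$$

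*Proof.* Let the largest value $b$ have probability $r\ge1/n$. By the Cauchy–Schwarz inequality,
$$rb=\operatorname{Cov}(X,1_{X=b})\le t\sqrt{(n-1)r(1-r)}.$$
Since $(1-r)/r\le n-1$, this gives $b\le(n-1)t$.

Let $Q$ be the quadratic that agrees with $\varphi$ at $(n-1)t$ and is tangent to it at $-t$. The remainder of Hermite interpolation is
$$\varphi(x)-Q(x)=\tfrac16\varphi'''(\zeta)\,(x+t)^2\,(x-(n-1)t)$$
for some interior point $\zeta$. So $\varphi(X)\le Q(X)$. The two-point law in the statement has the same mean and variance as $X$. It therefore gives $Q$ the same expectation, and $Q=\varphi$ on its support. ∎

### 4.3. Powers and products

For a random variable $Y\ge0$ with positive mean, put $\chi(Y):=\mathbb E[Y^2]/\mathbb E[Y]^2-1$. The next lemma treats the case in which all factors in (4) coincide.

**Lemma 4.3.** *If such a variable $Y$ takes its largest value with probability at least $1/q$, then $\chi(Y)\ge\Lambda_d^2\,\chi(Y^d)$.*

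*Proof.* Put $f=Y^d/\mathbb E[Y^d]$. Then $f\le q$, so $\chi(Y^d)=\operatorname{Var}f=(q-1)t^2$ for some $t\in[0,1]$. The case $t=0$ is trivial. If $t=1$, then $f\in\{0,q\}$ and $\chi(Y)=\chi(Y^d)$.

Otherwise write $t=s(y^d)$ with $y>1$, and let $f_*=\mathbf 1+th$. Apply Lemma 4.2 to $f-1$ with $n=q$, once for $\varphi(x)=(1+x)^{1/d}$ and once for $\varphi(x)=-(1+x)^{1+1/d}$. Both functions have positive third derivative. We obtain
$$\frac{\mathbb E[fY]}{\mathbb E[Y]}=\frac{\mathbb E[f^{1+1/d}]}{\mathbb E[f^{1/d}]}\ge\frac{\mathbb E[f_*^{1+1/d}]}{\mathbb E[f_*^{1/d}]}=\langle\mathbf 1+th,\ \mathbf 1+s(y)h\rangle_\pi=1+(q-1)\,t\,s(y).$$
Consequently
$$(q-1)\,t\,s(y)\le\operatorname{Cov}\big(f,\,Y/\mathbb E[Y]\big)\le t\sqrt{(q-1)\chi(Y)}.$$
Thus $\chi(Y)\ge(q-1)s(y)^2$, and $s(y)\ge\Lambda_dt$ by (5). ∎

**Lemma 4.4.** *Let $x_1,\dots,x_d\ge0$ have mean $m>0$ and variance $V=\frac1d\sum_c(x_c-m)^2$. Then*
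$$V\ge\frac{m^2}{d-1}\Big(1-\frac{x_1\cdots x_d}{m^d}\Big).$$

*Proof.* Assume $m=1$ and write $V=(d-1)t^2$. The claim is clear if $t=0$ or $(d-1)t\ge1$. Otherwise apply Lemma 4.2 with $n=d$ and $\varphi(x)=-\log(1-x)$ to $X=1-x_c$, where $c$ is uniform. Together with Bernoulli's inequality, this yields
$$x_1\cdots x_d\ge(1-(d-1)t)(1+t)^{d-1}\ge1-(d-1)^2t^2=1-(d-1)V.\qquad∎$$

## 5. Rewriting the product of likelihood vectors

Unequal factors can produce a more informative product than equal factors of the same norm. We account for this by splitting each state in two parts. On one part all factors are equal. On the other part the product vanishes, and we charge a fixed cost $z$ per unit of mass.

**Definition 5.1.** A *profile* is a pair $(a,\nu)$, where $a\ge1$ and $\nu$ is a finitely supported nonnegative measure on $[0,a]$ of total mass $|\nu|\le q-1$. For $z\ge0$, its *cost* is
$$W_z(a,\nu):=(a-1)^2+\int(y-1)^2\,d\nu(y)+z\,(q-1-|\nu|).$$
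Its *spread* is
$$N(a,\nu):=\frac{(1+b_1)^2}{1+b_2},\qquad\text{where } b_k:=\int(y/a)^{kd}\,d\nu(y).$$

Since $0\le b_2\le b_1$, the spread is at least $1$.

Let $\tilde\beta_1,\dots,\tilde\beta_d$ be any normalized vectors with nonzero product. Let $\bar\beta$ be their average, and define $\tilde\rho$ by (4). For $\omega\ge1$ put
$$v_\omega:=\|\bar\beta-\mathbf 1\|_\pi^2+\frac\omega d\sum_c\|\tilde\beta_c-\bar\beta\|_\pi^2 .$$
In particular, $v_1=\frac1d\sum_c\|\tilde\beta_c-\mathbf 1\|^2_\pi$. Only the case $d=3$ will require a value $\omega>1$.

**Proposition 5.2.** *With $z=\omega/(\omega+d-1)$, there is a profile such that*
$$W_z(a,\nu)\le q\,\frac{v_\omega}{1+v_\omega}\qquad\text{and}\qquad N(a,\nu)\le\frac q{\|\tilde\rho\|_\pi^2}.$$

*Proof.* Let $\lambda=1/(1+v_\omega)$. At state $i$, let $m_i$, $V_i$ and $G_i$ be the mean, the variance and the product of the $d$ numbers $\lambda\tilde\beta_c(i)$. Then
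$$\mathbb E\big[(m-1)^2+\omega V\big]=\lambda^2(1+v_\omega)-2\lambda+1=\frac{v_\omega}{1+v_\omega}. \tag{7}$$

We now choose $y_i\ge0$ and $u_i\in[0,1]$ such that $u_iy_i^d=G_i$ and
$$(m_i-1)^2+\omega V_i\ \ge\ u_i(y_i-1)^2+(1-u_i)z. \tag{8}$$
There are three cases.

- If $G_i\ge1$, take $y_i=G_i^{1/d}$ and $u_i=1$. Then (8) holds because $m_i\ge y_i\ge1$.
- If $m_i=0$, take $y_i=u_i=0$. Then (8) reads $1\ge z$.
- Otherwise take $y_i=\min\{m_i,1\}$ and $u_i=G_i/y_i^d$. We have $u_i\le1$, since $G_i<1$ and $G_i\le m_i^d$. As $m_i\ge y_i$, Lemma 4.4 gives $V_i\ge(1-u_i)y_i^2/(d-1)$. Also $(m_i-1)^2\ge(y_i-1)^2$. Now (8) follows from
$$\min_y\Big[(y-1)^2+\frac{\omega y^2}{d-1}\Big]=z.$$

Let $j$ be a state where $G$ is largest. If $G_j<1$, redefine $y_j=u_j=1$, which preserves (8). In either case $u_j=1$, and $a:=y_j$ satisfies $a\ge1$ and $a\ge y_i$ for all $i$.

The vector $G':=uy^d$ equals $G$, except that a largest entry may have been raised. This cannot decrease $\mathbb E[G^2]/\mathbb E[G]^2$, whose derivative in $G_j$ has the sign of $G_j\mathbb E[G]-\mathbb E[G^2]\ge0$.

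Define
$$\nu:=q\sum_i\pi_iu_i\,\delta_{y_i}-\delta_a .$$
This measure is nonnegative because $q\pi_j\ge1$, and its mass is at most $q-1$. The cost $W_z(a,\nu)$ is $q$ times the expectation of the right side of (8), so (7) gives the first claim. Since $u\ge u^2$,
$$\frac q{N(a,\nu)}=\frac{\mathbb E[uy^{2d}]}{\mathbb E[uy^d]^2}\ge\frac{\mathbb E[G'^2]}{\mathbb E[G']^2}\ge\frac{\mathbb E[G^2]}{\mathbb E[G]^2}=\|\tilde\rho\|_\pi^2.\qquad∎$$

## 6. Sharp bounds of information flow

For $0<\gamma<1$ and $N\ge1$, define
$$T_\gamma(N):=q\,\frac{w}{1+w},\qquad\text{where } w=\gamma^2\Big(\frac qN-1\Big).$$
This function decreases in $N$. Take $\omega=1$ in Proposition 5.2, so that $z=1/d$. If the resulting profile satisfies
$$W_{1/d}(a,\nu)\ge T_\gamma\big(q/\|\tilde\rho\|_\pi^2\big), \tag{9}$$
then, since $w/(1+w)$ increases in $w$,
$$\gamma^2\,\|\tilde\rho-\mathbf 1\|_\pi^2\le v_1. \tag{10}$$
For (9) it is enough that $W_{1/d}(a,\nu)\ge T_\gamma(N(a,\nu))$.

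The next lemma is the key step. When $\nu$ is multiplied by a scalar, the difference between these two quantities is concave in the scalar. Only the extreme cases therefore need to be examined.

**Lemma 6.1** (Concavity). *Let $0<\gamma\le\Lambda_d$ and $\gamma^2(q+3)\le3$. Given a profile $(a,\nu)$, put*
$$F(\tau):=W_{1/d}(a,\tau\nu)-T_\gamma\big(N(a,\tau\nu)\big).$$
*If $F(\tau_0)\ge0$ for some $\tau_0\in[0,1]$, then $F(1)\ge0$.*

*Proof.* If $\nu=0$, then $F$ is constant. Otherwise let $\tau_1=(q-1)/|\nu|\ge1$. We show that $F$ is concave on $[0,\tau_1]$ and that $F(\tau_1)\ge0$.

The cost is affine in $\tau$. If $b_2=0$, the spread is constantly $1$. If $b_2>0$, then
$$\sqrt{N(a,\tau\nu)}=\frac{b_1}{b_2}\sqrt{1+\tau b_2}-\frac{b_1/b_2-1}{\sqrt{1+\tau b_2}},$$
which is concave in $\tau$ because $b_1\ge b_2$. With $\kappa=\gamma^2q/(1-\gamma^2)\le3$, we have
$$T_\gamma(x^2)=q-\frac q{1-\gamma^2}\cdot\frac{x^2}{x^2+\kappa}.$$
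The last fraction increases in $x\geq1$. Its second derivative is $2\kappa(\kappa-3x^2)/(x^2+\kappa)^3$, which is nonpositive for $x\ge1$. Hence $T_\gamma(N(a,\tau\nu))$ is convex in $\tau$, and $F$ is concave.

Let $Y$ have the law $(\delta_a+\tau_1\nu)/q$. It takes its largest value $a$ with probability at least $1/q$, and $\chi(Y^d)=q/N(a,\tau_1\nu)-1$. Furthermore,
$$W_{1/d}(a,\tau_1\nu)=q\,\mathbb E[(Y-1)^2]\ge q\min_\lambda\mathbb E[(\lambda Y-1)^2]=q\,\frac{\chi(Y)}{1+\chi(Y)}.$$
Lemma 4.3 now gives $F(\tau_1)\ge0$. ∎

**Theorem 6.2** (Sharp Hadamard-product bound). *Let $d\ge2$, and let $\tilde\beta_1,\dots,\tilde\beta_d$ be normalized vectors with nonzero product. Their normalized product $\tilde\rho$ satisfies*
$$\|\tilde\rho-\mathbf 1\|_\pi^2\le\frac1{d\,\Gamma_d^2}\sum_{c=1}^d\|\tilde\beta_c-\mathbf 1\|_\pi^2 .$$

*Proof.* Take $\gamma=\Gamma_d$. Then $\gamma^2\le1/(q+1)$, so Lemma 6.1 applies. At $\tau=0$, the spread is $1$ and the cost is at least $(q-1)/d$. The inequality $T_\gamma(1)\le(q-1)/d$ is equivalent to $\gamma^2((d-1)q+1)\le1$, which holds because $\gamma\le\Phi_d$. So $F(0)\ge0$, and hence $F(1)\ge0$, for every profile. This gives (9) and (10). ∎

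By Lemma 4.1.b, we have $\Gamma_d=\Lambda_d$ for $d\ge3$, except possibly when $d=3$ and $9<q<81$. In that range $\Phi_3$ can be the smaller constant. For instance, $y=3$ in (6) gives $q=142/7$ and $\Lambda_3=27/169>\sqrt{7/291}=\Phi_3$. To reach $\Lambda_3$ we will use that the children share one channel. We first bound the cost of profiles of small spread.

**Lemma 6.3.** *Let $d=3$, $q\le81$ and $0\le z\le3/7$. Every profile of spread $N\le9/8$ satisfies*
$$W_z(a,\nu)\ge z(q-1)-\tfrac87(N-1).$$

*Proof.* If $a\ge7$, then $W_z\ge36>z(q-1)$. So assume $1\le a\le7$.

We claim that $k(y):=(1-y)^2+\frac45(2y^3-y^6)$ exceeds $3/7$ on $[0,1]$. Where $y^3\ge2/5$, we have $k\ge\frac45\cdot\frac{16}{25}>\frac37$. Where $y^3\le2/5$, we have $k''\ge2$. As $k(\frac12)=\frac7{16}$ and $k'(\frac12)=\frac1{20}$, it follows that $k\ge\frac7{16}-\frac1{1600}>\frac37$ there.

Put $\xi=(y/a)^3$. The quantity $a^3(2\xi-\xi^2)$ is at least $2y^3-y^6$ for $y\le1$, and at least $1$ for $1\le y\le a$. Therefore
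$$z-(y-1)^2\le\tfrac45a^3(2\xi-\xi^2)\qquad(0\le y\le a).$$
We integrate this against $\nu$ and use $N\ge2(1+b_1)-(1+b_2)$, that is, $2b_1-b_2\le N-1$. The result is
$$W_z\ge z(q-1)+(a-1)^2-\tfrac45a^3(N-1).$$

Since $0\le N-1\le\frac18$, it remains to check that $8(a-1)^2-\frac45a^3+\frac87\ge0$. With $x=a-1\in[0,6]$, this expression equals
$$\tfrac45\big[x^2(7-x)-3x+\tfrac37\big].$$
For $x\le1$, the bracket is at least $6x^2-3x+\frac37>0$. For $1\le x\le6$, it is positive because $x(7-x)\ge6$. ∎

**Theorem 6.4** (Sharp root-children bounds). *Consider the recursion (4).*

*a) For every $d\ge2$,*
$$\|\tilde\rho-\mathbf 1\|_\pi^2\le\frac1{d\,\Gamma_d^2}\sum_cC(P_c)^2\,\|\tilde\alpha_c-\mathbf 1\|_\pi^2 .$$

*b) If $d\ge3$, all $P_c$ equal $P$, and $C(P)\le C\le\Lambda_d$, then*
$$\|\tilde\rho-\mathbf 1\|_\pi^2\le\frac{C^2}{d\,\Lambda_d^2}\sum_c\|\tilde\alpha_c-\mathbf 1\|_\pi^2 .$$

*Proof.* Item a) follows from Theorem 6.2. By Lemma 4.1.b it implies b), unless $d=3$ and $9<q<81$. Assume that we are in this case, and put
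$$\gamma=\Lambda_3,\qquad x=\frac q{\|\tilde\rho\|_\pi^2}\ge1,\qquad M=\frac13\sum_c\|\tilde\alpha_c\|_\pi^2 .$$
We must prove that $\gamma^2(\|\tilde\rho\|_\pi^2-1)\le C^2(M-1)$. By Lemma 4.1.c we have $\gamma^2\le9/(16q+18)$, so Lemma 6.1 applies.

*Case 1: $x\ge9/8$.* We have
$$T_\gamma(9/8)\le q\,\frac{8q-9}{24q+9}\le\frac{q-1}3-\frac17,$$
where the second inequality reduces to $12q\ge90$. By Lemma 6.3, every profile of spread at most $9/8$ thus satisfies $W_{1/3}\ge T_\gamma(9/8)$.

Take the profile of Proposition 5.2 with $\omega=1$. If its spread is at most $9/8$, then $W_{1/3}\ge T_\gamma(9/8)\ge T_\gamma(x)$, which is (9). Otherwise, by continuity, $N(a,\tau_0\nu)=9/8$ for some $\tau_0\in(0,1)$. Then $F(\tau_0)\ge0$, and Lemma 6.1 again gives (9). So (10) holds, and $v_1\le C^2(M-1)$ finishes this case.

*Case 2: $x\le9/8$.* Use Proposition 5.2 with $\omega=3/2$, so that $z=3/7$. The profile has spread at most $x$, and Lemma 6.3 gives
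$$q\,\frac{v_{3/2}}{1+v_{3/2}}\ \ge\ \frac37(q-1)-\frac87(x-1)\ \ge\ q\,\frac{12q-9x}{12q+(16q+9)x}. \tag{11}$$
To verify the second inequality, note that its left side is affine in $x$ and its right side is convex in $x$. At $x=1$ it reduces to $2q\ge9$, and at $x=9/8$ to $16q^2\ge50q+108$. Both hold for $q>9$.

The right side of (11) equals $qw/(1+w)$ for $w=\frac9{16q+18}\big(\frac{4q}{3x}-1\big)$. Hence
$$v_{3/2}\ge\gamma^2\Big(\frac43\|\tilde\rho\|_\pi^2-1\Big). \tag{12}$$

Let $\bar\alpha$ be the average of the $\tilde\alpha_c$. These vectors are nonnegative, so their inner products are nonnegative and $\|\bar\alpha\|_\pi^2\ge M/3$. Since the channel is shared, $\bar\beta-\mathbf 1=P(\bar\alpha-\mathbf 1)$ and $\tilde\beta_c-\bar\beta=P(\tilde\alpha_c-\bar\alpha)$. Therefore
$$v_{3/2}\le C^2\Big(\|\bar\alpha\|_\pi^2-1+\frac32\big(M-\|\bar\alpha\|_\pi^2\big)\Big)\le C^2\Big(\frac43M-1\Big).$$
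Combining this with (12) and $C\le\gamma$, we get
$$\tfrac43\gamma^2(\|\tilde\rho\|_\pi^2-1)\le\tfrac43C^2(M-1)+\tfrac13(C^2-\gamma^2)\le\tfrac43C^2(M-1).\qquad∎$$

## 7. Definition of unsolvability

We use Definition 7.2 of [13], with the uniformity made explicit.

**Definition 7.1.** The reconstruction problem is *unsolvable* if
$$\sup\|\tilde\rho-\mathbf 1\|_\pi\to0\qquad\text{as } g\to\infty,$$
where the supremum runs over all $d$-ary trees with $g$ levels and all patterns that can occur. Otherwise it is *solvable*.

The posterior at the root is proportional to the entrywise product $\mu\tilde\rho$. So unsolvability means that the posterior converges to the prior uniformly in the pattern. The property does not depend on the choice of $\mu>0$.

## 8. The threshold of unsolvability

Iterating Theorem 6.4 from the leaves to the root gives our main result.

**Theorem 8.1.** *Let $\pi>0$ be a distribution on $\mathbb A$, let $q=1/\min_i\pi_i$, and consider a $d$-ary tree with $g$ levels.*

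*a) Let $d\ge3$. Suppose that all edges carry one channel $P$, with equilibrium $\pi$ and $C(P)\le C<\Lambda_d$. Then every pattern satisfies*
$$\|\tilde\rho-\mathbf 1\|_\pi\le\sqrt{q-1}\,\Big(\frac C{\Lambda_d}\Big)^g,$$
*and the reconstruction problem is unsolvable.*

*b) Let $d\ge2$. Suppose that each edge $e$ carries a channel $P_e$, with equilibrium $\pi$ and $C(P_e)\le C<\Gamma_d$. Then the same conclusions hold with $\Gamma_d$ in place of $\Lambda_d$.*

*c) Both thresholds are optimal. For every $d\ge3$ and every $\pi$, unsolvability in a) fails if $\Lambda_d$ is replaced by a larger number. For every $d\ge2$ and every $q\ge2$, there is a $\pi$ with $\min_i\pi_i=1/q$ for which unsolvability in b) fails if $\Gamma_d$ is replaced by a larger number.*

*Proof.* At a leaf, the memory vector has norm at most $\sqrt{q-1}$ by (3). By Theorem 6.4, the norm at a node is at most $C/\Lambda_d$ times the largest norm at its children in case a), and at most $C/\Gamma_d$ times that norm in case b). Induction on $g$ proves a) and b).

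For c) we use the examples of Section 9. Proposition 9.1 proves the first claim, and also the second when $\Gamma_d=\Lambda_d$. If instead $\Phi_d<\Lambda_d$, then $\Phi_d<1/d$, which forces $q>d+1$. In that case Proposition 9.2 applies. ∎

By Lemma 4.1.a, both thresholds are at least $2/(dq)$. This is at least $\sqrt2$ times the bound on $C$ in (1), so Theorem 8.1 contains the main theorem of [13].

A reversible channel is self-adjoint in $L_2(\pi)$, and so $C(P)=|\theta_1|$. The extremal channel of Proposition 9.1 is reversible. We obtain the sharp form of Corollary 8.3 of [13].

**Corollary 8.2.** *Let $P$ be irreducible, aperiodic and reversible, and let $d\ge3$. If $|\theta_1|<\Lambda_d$, then the reconstruction problem is unsolvable. For every equilibrium distribution, $\Lambda_d$ is the largest number with this property.*

For $d=2$ the maximum in (2) is attained at $y=\sqrt{q-1}$, which makes the bound explicit.

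**Corollary 8.3.** *On a binary tree whose channels all have equilibrium $\pi$ and contraction constant at most $C$, the reconstruction problem is unsolvable if*
$$C<\min\Big\{\frac{2\sqrt{q-1}}{q+2\sqrt{q-1}},\ \frac1{\sqrt{q+1}}\Big\}.$$

## 9. Solvable examples

All examples use the complete $d$-ary tree. In the first one, all leaves show the rarest state. This is the usual computation for the Potts model.

**Proposition 9.1.** *For any $\pi>0$ and $0<C<1$, the channel $P=CI+(1-C)\mathbf 1\pi^T$ is positive and reversible, with $C(P)=C$. It is solvable if $C>\Lambda_d$, and also if $C=\Lambda_d$ and $q>2$.*

*Proof.* The channel multiplies centred vectors by $C$, and $\pi_ip_{ij}$ is symmetric. This gives the first assertion.

By (5), there is a $y>1$ with $s(y)\le C\,s(y^d)$. Let every leaf show state $0$. At height $k$, the normalized likelihood vector is a spike $\mathbf 1+t_kh$, with $t_0=1$. If $Ct_k=s(y_k)$, then $t_{k+1}=s(y_k^d)$.

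Suppose that $t_k\ge s(y^d)$. Then $Ct_k\ge s(y)$, so $y_k\ge y$ and $t_{k+1}\ge s(y^d)$. By induction, $t_g\ge s(y^d)>0$ for every $g$. ∎

In the second example, each child rules out one state.

**Proposition 9.2.** *Let $q\ge d+1$. There are a distribution $\pi$ with $\min_i\pi_i=1/q$ and irreducible, aperiodic channels $P_1,\dots,P_d$ with equilibrium $\pi$ and $C(P_c)=\Phi_d$, with the following property. If the edge to the $c$-th child of each node carries $P_c$, then for every $g$ some pattern determines the root state.*

*Proof.* Take $K=d$, $\pi_0=1/q$ and $\pi_c=(q-1)/(dq)\ge1/q$ for $1\le c\le d$. Put
$$\tilde\beta_c=\frac{\mathbf 1-e_c}{1-\pi_c},\qquad P_cx=\mathbb E[x]\,\mathbf 1+\frac{\langle h,x\rangle_\pi}{q-1}\,(\tilde\beta_c-\mathbf 1).$$
Then $P_c\mathbf 1=\mathbf 1$ and $\mathbb E[P_cx]=\mathbb E[x]$. Column $0$ of $P_c$ is $\pi_0\tilde\beta_c$. Column $j\ne0$ is $\pi_j(q\mathbf 1-\tilde\beta_c)/(q-1)$, which is positive because the entries of $\tilde\beta_c$ are less than $2$. So $P_c$ is an irreducible, aperiodic Markov matrix with equilibrium $\pi$.

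Since $\|\tilde\beta_c-\mathbf 1\|_\pi^2=\pi_c/(1-\pi_c)=(q-1)\Phi_d^2$ and $\|h\|_\pi^2=q-1$, we have $C(P_c)=\Phi_d$.

Finally, $P_c(qe_0)=\tilde\beta_c$, and the product of the $\tilde\beta_c$ is a positive multiple of $e_0$. Hence the all-zero pattern gives $\tilde\rho=qe_0$ for every $g$. ∎

The last example shows that the assumption $d\ge3$ in Theorem 8.1.a is necessary.

**Proposition 9.3.** *For every sufficiently large $q$, there is an irreducible, aperiodic and reversible channel with $\min_i\pi_i=1/q$ and $|\theta_1|<\Lambda_2$ that is solvable on the binary tree.*

*Proof.* Let $q\ge6$, $p=1/q$, $r=1/3-p$ and $\lambda=1/(2p+r)<3$. Take states $0,1,2$ of mass $p$ and states $0',1',2'$ of mass $r$. Let the probability of moving from state $x$ to state $y$ be $k(x,y)\pi_y$, where $k$ is symmetric and, for $i,j\in\{0,1,2\}$,
$$k(i,j)=\lambda1_{i\ne j},\qquad k(i,j')=\lambda1_{i=j},\qquad k(i',j')=\frac{1-\lambda p}{3r}.$$
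The rows sum to one, and the resulting channel $P$ is reversible, irreducible and aperiodic.

If $\{i,j,l\}=\{0,1,2\}$, the entrywise product of $Pe_j$ and $Pe_l$ is a positive multiple of $e_i$. By induction on $g$, each of the states $0,1,2$ at the root is determined by some pattern. So $P$ is solvable.

On the vectors that are constant on each of the two triples, $P$ has eigenvalues $1$ and $\lambda p$. On the vectors that sum to zero on each triple, its eigenvalues are the numbers $\lambda\zeta$ with $\zeta^2+p\zeta-pr=0$. Hence
$$|\theta_1|\le\lambda(p+\sqrt{pr})\le\sqrt{3/q}+3/q,$$
whereas $\Lambda_2\sim2/\sqrt q$. ∎

For a single channel on the binary tree, the optimal threshold therefore lies between $\Gamma_2$ and $\Lambda_2$, and the formulas of Corollary 8.3 give $\Lambda_2<2\Gamma_2$. The two bounds coincide for $q\le3$. We do not know the exact threshold for large $q$.
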